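# Standard Training Can Provably Reach Near-Optimal Robustness on Arbitrary Separated Data: The Role of Logarithmic Activation Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods can select non-robust ReLU networks even when robust ones fit the data. Polynomial activations remove this bias on mixtures with orthonormal centers. It has remained unclear whether ordinary training of a feature-learning network can be robust on data with no special geometry. We show that it can. Take any $n$ unit vectors at pairwise distance at least $\theta$, with arbitrary labels. We train both layers of a randomly initialized polynomial ReLU network of width $n^{O(1/\theta^2)}$ and degree $O(\theta^{-4}\log n)$, with no adversarial examples and no regularizer. First, we prove that normalized gradient descent finds a robust network in polynomially many steps for fixed $\theta$. Second, we prove that gradient flow approaches the nearest neighbor rule, with nearly the optimal robust radius and nearly the global maximum margin. Finally, we give separated data on which gradient flow run to zero loss has robust radius $O(n^{-1/(2p)})$ at degree $p$, whatever the width. Thus, for fixed separation, degree $\Theta(\log n)$ is necessary and sufficient for a robust implicit bias.

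## 1 Introduction

Small input perturbations can change the predictions of accurate neural networks (Szegedy et al., 2014). The usual defense is adversarial training, which solves an attack problem at every step (Madry et al., 2018). Yet the classes of common image datasets are far apart relative to the perturbations of interest (Yang et al., 2020). Robust classifiers therefore exist, and standard training fails to find them.

Theory attributes part of this failure to implicit bias. On nearly orthogonal points or clusters, gradient flow selects non-robust ReLU networks (Vardi et al., 2022; Frei et al., 2023). Min and Vidal (2024) asked whether implicit bias can instead produce robustness, and proposed polynomial ReLU networks for this purpose. Their positive results concern Gaussian mixtures with orthonormal centers, where learning one cluster barely affects the others. In general data, a neuron that moves toward one example also moves toward every example correlated with it. This raises two questions.

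> **Q1:** *Can standard training of a network of polynomial width, started from random weights, be near-optimally robust on every separated dataset?*
>
> **Q2:** *How large must the degree of the activation be?*

We answer both.

- For any separated points and any labels, normalized gradient descent finds a network that resists **all** perturbations up to nearly half the distance to the other class, capped at $1/\sqrt2$ (Theorem 4.1). For fixed separation, the width and the number of steps are polynomial and the degree is $O(\log n)$. After near-duplicates are removed, the guarantee extends to test data from any distribution with separated classes (Corollary 4.2).
- Under gradient flow, every neuron that keeps a positive share of the weight ends up exponentially close to a training point. The limit approximates the **nearest neighbor rule**, has no cap on its robust radius, and nearly attains the **global maximum margin** (Theorem 4.3).
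- With degree $o(\log n)$, no choice of width or balanced initialization gives such a limit (Theorem 4.4). In particular, the robustness of constant-degree networks on orthonormal clusters does not extend to general data.

### 1.1 Related Works

**Implicit Bias and Robustness.** The closest work is by Min and Vidal (2024, 2025). They introduced the architecture used here and, under conditions on the initialization, proved that gradient flow learns an optimally robust classifier for orthonormal Gaussian mixtures. Li et al. (2025) obtain robustness on orthogonal clusters by supplying cluster labels. We need no orthogonality, cluster structure or extra labels. The price is a degree that grows with $n$, which Theorem 4.4 shows to be unavoidable.

**Guarantees for Separated Data.** Gao et al. (2019) and Zhang et al. (2020) prove that adversarial training near initialization attains small loss against the attack used in training. Zhang et al. assume pairwise separation. Their width, like ours, is polynomial in $n$ with an exponent depending on the separation. We use no attack and certify every perturbation in the ball.

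**Prototypes and Nearest Neighbors.** Nearest neighbor rules are known to be robust on separated distributions (Bhattacharjee and Chaudhuri, 2020). They also arise from certain tangent kernels of infinitely wide and infinitely deep networks (Radhakrishnan et al., 2023). Our contribution is to show that a finite network learns such a rule by moving its neurons. Krotov and Hopfield (2016, 2018) observed experimentally that high-degree rectified polynomials lead to prototype-like weights and better robustness. Theorem 4.3 proves this behavior for a normalized version of such networks.

**Margin Maximization and Feature Competition.** Global margin maximization is known at infinite width under convergence assumptions (Chizat and Bach, 2020), and at finite width for special data (Lyu et al., 2021). Our second phase uses the smoothed margin argument of Lyu and Li (2020), which we reprove in the form needed. Our first phase uses the competition between powers of initial correlations from Allen-Zhu and Li (2023). It also stalls fast features while slow ones grow, as Li and Li (2025) do with an adversarial perturbation; here the loss causes the stall. Our hard dataset sets a weak, frequent feature against strong, rare ones, as in Tsipras et al. (2019) and Li and Li (2025).

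## 2 Problem Setup

### 2.1 Notations

Norms are Euclidean, $\mathbb S^{d-1}$ is the unit sphere, and $\sigma(z)=\max\{z,0\}$. The notation $O(\cdot)$ hides absolute constants. The indices $i,l$ refer to examples and $j$ to neurons.

### 2.2 Data

**Assumption 2.1 (Separation).** The points $x_1,\dots,x_n\in\mathbb S^{d-1}$ satisfy $\|x_i-x_l\|\ge\theta$ for $i\ne l$, where $\theta\in(0,1]$. The labels $y_i\in\{\pm1\}$ are arbitrary.

Put $\Delta=\theta^2/8$ and $\eta=10^{-5}\theta^2$. For $i\neq l$, separation gives
$$\langle x_i,x_l\rangle\le1-4\Delta,\qquad \|x_i+x_l\|\le2(1-\Delta).\tag{1}$$

A function $f$ is *$\epsilon$-robust at $(x,y)$* if $yf(x')>0$ whenever $\|x'-x\|\le\epsilon$. Let $D_i$ be the distance from $x_i$ to the nearest point of the other label, with $D_i=2$ if there is none. If both labels occur, no classifier is robust at all training points with radius $\min_iD_i/2$, because two balls of opposite labels then meet.

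### 2.3 Network Learner

The polynomial ReLU network of degree $p\ge2$ and width $m$ is
$$f(x;\Theta)=\sum_{j=1}^m v_j\,\frac{\sigma(\sqrt d\,\langle w_j,x\rangle)^p}{\|w_j\|^{p-1}},\qquad \Theta=(w_j,v_j)_{j\le m}.$$
The factor $\sqrt d$ is the usual input scaling, which makes initial pre-activations of order one. Write
$$\kappa=d^{p/2},\quad s_j=\operatorname{sign}v_j,\quad u_j=\frac{w_j}{\|w_j\|},\quad r_j=|v_j|\|w_j\|,\quad R=\kappa\sum_jr_j,\quad \rho_j=\frac{\kappa r_j}{R}.$$
We call $\rho_j$ the *share* of neuron $j$. The normalized network is
$$F(x)=f(x)/R=\sum_js_j\rho_j\,\sigma(\langle u_j,x\rangle)^p,$$
and its *margin* is $\min_iy_iF(x_i)$.

### 2.4 Standard Training

**Training Objective.** We minimize $\mathcal L(\Theta)=\sum_i\ell(y_if(x_i;\Theta))$, where $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$.

**Network Initialization.** Each $w_j$ is uniform on $\mathbb S^{d-1}$ and each $v_j$ is uniform on $\{\pm1\}$, all independently.

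**Training Algorithms.** We study gradient flow, $\dot\Theta=-\nabla\mathcal L$, and normalized gradient descent, $\Theta\leftarrow\Theta-\zeta\nabla\mathcal L/\|\nabla\mathcal L\|$.

**Assumption 2.2 (Hyperparameters).** For $\delta\in(0,1)$ and a sufficiently large absolute constant $C$,
$$m\ge(2n/\delta)^{C/\theta^2},\qquad p\ge C\theta^{-2}\log m,\qquad d\ge C\theta^{-4}\log m,\qquad 0<\zeta\le\frac{\theta^6}{C\sqrt d}.$$

The condition on $d$ can always be met by appending zero coordinates to the inputs. At the smallest allowed width, degree $O(\theta^{-4}\log(2n/\delta))$ suffices.

## 3 Warm Up: Prototype Networks Are Robust, but Other Interpolants Need Not Be

**Definition 3.1 (Prototype Network).** A normalized network is a *$\chi$-prototype network* if:

- every neuron with $\rho_j>0$ lies within distance $\chi$ of a training point of label $s_j$;
- the shares of the neurons at each training point sum to a number in $[(1-\chi)/n,(1+\chi)/n]$.

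Among unit vectors, the nearest neighbor of $x$ is the one with the largest inner product. We measure how clearly it has label $y$ by
$$\operatorname{gap}_y(x)=\max_{i:y_i=y}\langle x,x_i\rangle-\max\Big\{0,\max_{i:y_i\ne y}\langle x,x_i\rangle\Big\}.$$

**Proposition 3.2 (Prototype Networks Follow the Nearest Neighbor).** Let $F$ be a $\chi$-prototype network with $\chi\le1/p$, and let $\alpha=8\log(4n)/p$. If $\|x\|\le2$ and $\operatorname{gap}_y(x)\ge\alpha$, then $yF(x)\ge(\alpha/2)^p/(4n)$. Both conditions hold for $y=y_i$ whenever $\|x-x_i\|\le D_i/2-\alpha/\theta$.

**Proposition 3.3 (Margin Upper Bound).** Every normalized network, of any width, has margin at most $(1+ne^{-\Delta p})/n$.

A high degree does not make every interpolant robust.

**Example 3.4 (A Weak Shared Feature).** Let $e_0,\dots,e_n$ be orthonormal, let half the labels be positive, and let $0<\beta\le1/\sqrt2$. Set
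$$x_i=\beta y_ie_0+\sqrt{1-\beta^2}\,e_i,\qquad \tilde x_i=-\beta y_ie_0+\sqrt{1-\beta^2}\,e_i.$$
The points $x_i$ satisfy Assumption 2.1 with $\theta=1$, and $D_i\ge\sqrt2$. At every degree, the two neurons $(e_0,1)$ and $(-e_0,-1)$ drive the loss to zero when scaled up. They misclassify every $\tilde x_i$, although $\|\tilde x_i-x_i\|=2\beta$.

Robustness therefore depends on which solution training selects.

## 4 Main Results

**Theorem 4.1 (Gradient Descent Finds a Robust Network).** Let Assumptions 2.1 and 2.2 hold. Stop normalized gradient descent at the first iterate at which every $x_i$ has a neuron with $s_j=y_i$ and $\langle u_j,x_i\rangle\ge1-7\eta$. With probability at least $1-\delta$:

- **Training is efficient:** it stops within $O(m/(\theta^2\zeta))$ steps. For the largest allowed $\zeta$, this is $O(m\sqrt d/\theta^8)$.
- **The output is robust:** at every $(x_i,y_i)$, it is robust with radius $\frac12\min\{D_i,\sqrt2\}-\frac{\theta}{10}$.

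Since $\theta$ is only a lower bound on the separation, the error $\theta/10$ can be made as small as desired. The cap $\sqrt2$ does not affect the smallest of these radii if some pair with opposite labels has nonnegative inner product.

**Corollary 4.2 (Robust Generalization).** Consider a distribution on $\mathbb S^{d-1}\times\{\pm1\}$ whose two class supports are at distance at least $2\epsilon$, with $\epsilon\le1/\sqrt2$. Let $\theta\le\epsilon/3$, and suppose the input support can be partitioned into $K$ measurable sets of diameter less than $\theta$. Draw $N$ examples, and discard each one at distance less than $\theta$ from an example already kept. Train as in Theorem 4.1, with Assumption 2.2 holding for $n=K$. Then the expected robust test error at radius $\epsilon-3\theta$ is at most $\delta+K/N$.

**Theorem 4.3 (Gradient Flow Approaches the Nearest Neighbor Rule).** Let Assumptions 2.1 and 2.2 hold, and put $\chi=e^{-\theta^2p/20}$ and $\alpha=8\log(4n)/p$. With probability at least $1-\delta$, gradient flow satisfies:

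- **Prototypes are learned:** the loss tends to zero, and every limit point of $(\rho_j,u_j)_{j\le m}$ is a $\chi$-prototype network.
- **The margin is nearly globally optimal:** every limit point has at least $1-2\chi$ times the largest margin attainable at any width.
- **The nearest neighbor decides:** for all sufficiently large times, $yf(x)>0$ for every $x$ and $y$ with $\|x\|\le2$ and $\operatorname{gap}_y(x)\ge\alpha$.
- **Robustness is nearly optimal:** at those times, $f$ is robust at every $(x_i,y_i)$ with radius $D_i/2-\alpha/\theta$.

**Theorem 4.4 (Logarithmic Degree Is Necessary).** Let $p\ge2$, let $n\ge8\cdot5^p$ be even, and take Example 3.4 with $\beta=\frac32(8/n)^{1/(2p)}$. Run gradient flow at any width, from any initialization with $|v_j|=\|w_j\|>0$. If the loss tends to zero, then at every sufficiently large time at least $n/4$ training points are misclassified after a perturbation of norm $3(8/n)^{1/(2p)}$.

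The optimal radius for this dataset is at least $1/\sqrt2$, while the radius in Theorem 4.4 tends to zero whenever $p=o(\log n)$.

## 5 Technique Overview: Learning Process Analysis

We treat both algorithms together. Join the iterates of gradient descent by line segments, and let a bar denote evaluation at the most recent iterate. For gradient flow, put $\bar\Theta=\Theta$. In both cases $\|\Theta-\bar\Theta\|\le\zeta$. Define
$$Q=\sum_i|\ell'(y_if(x_i;\bar\Theta))|,\qquad q_i=|\ell'(y_if(x_i;\bar\Theta))|/Q.$$
We parametrize the path by a time $\tau$ for which $\Theta'=-\nabla\mathcal L(\bar\Theta)/(\kappa Q)$. If the gradient vanishes, the path stays in place forever. Except on $\ell$, primes denote derivatives in $\tau$.

The *correlation* of neuron $j$ with example $i$, and the accumulated *pull* of that example on the neuron, are
$$a_{ji}=\langle u_j,x_i\rangle,\qquad c_{ji}(\tau)=\int_0^\tau p\,q_i\,\sigma(\bar a_{ji})^{p-1}.$$

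### 5.1 Phase I: All Examples Acquire Neurons at the Same Pace

An example mainly pulls the neurons most correlated with it. The danger is that one neuron gets far ahead. It could then become the most correlated neuron for other examples as well, and be shared among them.

The loss prevents this. At high degree, a small lead in correlation gives an example a much larger output than the slowest example. Its weight $q_i$ becomes negligible, and its neurons wait. The best correlations of all examples thus stay within a factor $1+O(\eta)$ of one another as they rise to nearly one. Separation then keeps each neuron from competing for a second example.

**Lemma 5.1 (Simultaneous Alignment).** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, each algorithm has a finite time $T$ such that:

1. At time $T$, every $i$ has a neuron with $s_j=y_i$ and $a_{ji}\ge1-6\eta$.
2. On $[0,T]$, the signs $s_j$ are constant, $r_j\in[1/2,2]$, and $a_{ji}\le\sigma(1-D_i^2/2)+15\eta$ whenever $s_j=-y_i$.
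3. The path has length at most $9m/\eta$ on $[0,T]$.

### 5.2 Phase II: Margin Maximization Sharpens the Prototypes

At time $T$, a smoothed margin is at least $(1-7\eta)^p$, and gradient flow never decreases it. At a stationary direction with this margin, each active neuron is close to one example and almost unaffected by the rest.

**Lemma 5.2 (Limit Points).** On the event of Lemma 5.1, gradient flow has $\mathcal L\to0$. Every limit point is a $\chi$-prototype network with margin at least $(1-\chi)/n$, where $\chi=e^{-\theta^2p/20}$.

## 6 Conclusion, Limitations and Future Works

Standard training of polynomial ReLU networks is near-optimally robust on arbitrary separated data. For fixed separation and training run to convergence, the required degree is $\Theta(\log n)$.

We have not shown that the dependence on $\theta$ is optimal, and the lower bound does not cover early stopping. The positive results require separation within each class, which Corollary 4.2 obtains by discarding near-duplicates. They also use initial pre-activations of order one, so they do not cover vanishing initialization. Removing either requirement is a natural next step.

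## Appendix A: Preliminary Lemmas

Assumption 2.2 gives $m\ge\max\{2n^2/\delta,1/\eta\}$ and $(\theta^2p)^2\ge p$. By taking $C$ large, we may therefore assume that $e^{\eta p}$ exceeds any fixed polynomial in $m,n,p,1/\eta$. We use this without further comment.

For both losses, $|\ell'|$ is decreasing and $|\ell'|\le\ell$. For $z\ge0$, both $\ell(z)$ and $|\ell'(z)|$ lie in $[e^{-z}/2,e^{-z}]$.

**Lemma A.1 (Initialization).** There is $a_*\in[d^{-1/2},\eta]$ such that, with probability at least $1-\delta$:

1. $a_{ji}(0)\le a_*$ for all $j,i$, and $a_{ji}(0)+a_{jl}(0)\le2(1-\Delta)a_*$ for all $j$ and $i\ne l$.
2. Every $i$ has a neuron with $s_j=y_i$ and $a_{ji}(0)\ge(1-\eta)a_*$.

*Proof.* Let $\Psi(a)$ be the probability that the first coordinate of a uniform unit vector is at least $a$. Define $a_*$ by $\Psi(a_*)=\delta/(2mn^2)$. The spherical cap bound $\Psi(\eta)\le e^{-d\eta^2/2}$ gives $a_*\le\eta$. For a standard Gaussian vector $g$, the event $\{g_1\ge2,\ \sum_{k\ge2}g_k^2\le2d\}$ has probability bounded below by an absolute constant, and it implies $g_1/\|g\|\ge d^{-1/2}$. Hence $a_*\ge d^{-1/2}$.

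Take a union bound over all neurons and the at most $n^2$ directions of the vectors $x_i$ and the nonzero vectors $x_i+x_l$. By (1), the first claim fails with probability at most $\delta/2$.

The coordinate has density proportional to $(1-a^2)^{(d-3)/2}$. This density is log-concave, so its tail $\Psi$ is too. Therefore
$$\Psi((1-\eta)a_*)\ge\Psi(a_*)^{1-\eta}\,2^{-\eta}\ge m^\eta\,\Psi(a_*).$$
The second claim fails with probability at most $n\exp(-m^\eta\delta/(4n^2))\le\delta/2$. ∎

Differentiating the network gives
$$w_j'=\bar v_j\sum_iy_ic_{ji}'\Big(x_i-\big(1-\tfrac1p\big)\bar a_{ji}\bar u_j\Big),\qquad v_j'=\frac{\|\bar w_j\|}{p}\sum_iy_ic_{ji}'\bar a_{ji}.\tag{2}$$
In particular, $\bar v_jv_j'=\langle\bar w_j,w_j'\rangle$. Let $P_j=\sum_ic_{ji}$.

**Lemma A.2 (Neuron Dynamics).** As long as $P_j\le3/\eta$, the sign $s_j$ is constant, $|v_j|$ and $\|w_j\|$ lie in $[0.9,1.1]$, and $\|u_j-\bar u_j\|\le3\zeta\le\eta a_*$. Moreover,
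$$u_j'=s_j\sum_iy_ic_{ji}'(x_i-a_{ji}u_j)+\mathrm{err}_j,\qquad\|\mathrm{err}_j\|\le\frac{\eta^2}{12}P_j'.\tag{3}$$

*Proof.* While $|v_j|$ and $\|w_j\|$ stay in $[1/2,2]$, equation (2) gives $\|w_j'\|\le2P_j'$ and $|v_j'|\le2P_j'/p$. Thus $|v_j-v_j(0)|\le6/(\eta p)\le0.01$. Also
$$(v_j^2-\|w_j\|^2)'=2(v_j-\bar v_j)v_j'-2\langle w_j-\bar w_j,w_j'\rangle,$$
so $|v_j^2-\|w_j\|^2|=O(\zeta/\eta)$. Both norms therefore remain in $[0.9,1.1]$.

It follows that $\|u_j-\bar u_j\|\le2\zeta/0.9$ and $\bar v_j/\|w_j\|=s_j+O(\zeta/\eta)$. Substituting (2) into $u_j'=(I-u_ju_j^\top)w_j'/\|w_j\|$ gives (3) with error $O(\zeta/\eta)P_j'$. The bound on $\zeta$ completes the proof. ∎

**Exact Equations for the Flow.** Consider gradient flow with any $p\ge2$ and any initialization with $|v_j|=\|w_j\|>0$. By (2), this balance is preserved. With $g_j=s_j\sum_iq_iy_i\sigma(a_{ji})^p$,
$$(\log r_j)'=2g_j,\qquad u_j'=p\,s_j\sum_iq_iy_i\sigma(a_{ji})^{p-1}x_i-p\,g_ju_j.\tag{4}$$
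Since $|g_j|\le1$, the solution exists for all $\tau$ and no sign changes. The original time $t$ satisfies $dt/d\tau=1/(\kappa Q)$, with $0<Q\le\mathcal L(\Theta(0))$. Hence $t\to\infty$ exactly when $\tau\to\infty$.

## Appendix B: Detailed Proofs for Section 3

**Proof of Proposition 3.2.** Write $\operatorname{gap}_y(x)=A-B$, where $A$ and $B$ are the two terms in its definition. Then $A-2\chi\le2$, and
$$(A-2\chi)-(B+2\chi)\ge\alpha-4/p\ge\alpha/2.$$
So $B+2\chi\le(1-\alpha/4)(A-2\chi)$. Therefore
$$yF(x)\ge\frac{(A-2\chi)^p}{2n}-(B+2\chi)^p\ge(A-2\chi)^p\Big(\frac1{2n}-e^{-\alpha p/4}\Big)\ge\frac{(\alpha/2)^p}{4n}.$$

Now let $\|x-x_i\|\le D_i/2-\alpha/\theta$. Since $D_i\le2$, we have $\|x\|\le2$ and $\langle x,x_i\rangle\ge\alpha$. If $y_l\ne y_i$, then
$$\langle x,x_i-x_l\rangle\ge\|x_i-x_l\|\Big(\tfrac12\|x_i-x_l\|-\|x-x_i\|\Big)\ge\alpha.\qquad∎$$

**Proof of Proposition 3.3.** By (1), a unit vector $u$ has correlation above $1-\Delta$ with at most one example. Hence $\sum_i\sigma(\langle u,x_i\rangle)^p\le1+ne^{-\Delta p}$. Averaging over neurons gives the same bound for $\sum_iy_iF(x_i)$. ∎

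## Appendix C: Detailed Proofs for Section 5

### C.1 Proof of Lemma 5.1

We work on the event of Lemma A.1. Call a pair $(j,i)$ *leading* if $a_{ji}(0)\ge(1-\Delta/2)a_*$, and *trailing* otherwise. A leading pair is *correct* if $s_j=y_i$ and *wrong* otherwise. By Lemma A.1, each neuron has at most one leading pair, and each example has a correct pair. Define
$$M_i=\max_{j:\,(j,i)\text{ correct}}a_{ji},\qquad L(\tau)=\max\Big\{a_*,\ \max_{\tau_0\le\tau}\min_iM_i(\tau_0)\Big\},$$
$$E_j(\tau)=\sum_{l:\,(j,l)\text{ trailing}}c_{jl}(\tau)+\int_0^\tau\|\mathrm{err}_j\|.$$
The level $L$ is continuous and nondecreasing. The following inequalities are strict at time zero for all $j,i$:
$$E_j\le\eta L,\qquad P_j\le3L/\eta,\qquad a_{ji}\le(1+5\eta)L,\qquad L\le1-6\eta.\tag{5}$$
Let $T$ be the first time at which one of them is an equality. We show that $T$ is finite and that the first three remain strict. All statements below concern times up to $T$.

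Lemma A.2 applies at these times. It gives $r_j,\bar r_j\in[1/2,2]$ and $|a_{ji}-\bar a_{ji}|\le\eta L$. By (2), the path has length at most $3\sum_jP_j\le9m/\eta$. In particular, gradient descent takes only finitely many steps.

For a leading pair $(j,i)$ and $l\ne i$, abbreviate $a=a_{ji}$, $b=a_{jl}$ and $c=c_{ji}$. Equation (3) gives
$$\big|a'-s_jy_i(1-a^2)c'\big|\le E_j',\qquad\big|b'-s_jy_i(\langle x_i,x_l\rangle-ab)c'\big|\le E_j'.\tag{6}$$

**Step 1: The total pull is bounded.** For a correct pair, $a'\ge-E_j'$. Hence $M_i(\tau)\ge M_i(\tau_0)-\eta L(\tau)$ for $\tau_0\le\tau$. By Lemma A.1 and the definition of $L$, we have $\max_{\tau_0\le\tau}M_i(\tau_0)\ge(1-\eta)L(\tau)$. Thus
$$M_i\ge(1-2\eta)L.$$

By (5), a correct pair satisfies $-\eta\le a\le1-\eta$, so $1-a^2\ge\eta$. Integrating (6) gives
$$c\le(a-a(0)+E_j)/\eta\le2L/\eta.\tag{7}$$

Put $\omega=p((1-3\eta)L)^{p-1}$. The pair attaining $M_i$ has $c'\ge q_i\omega$. There are at most $m$ correct pairs and $\sum_iq_i=1$, so
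$$\int_0^\tau\omega\le2mL(\tau)/\eta.$$
Since $\omega$ is bounded away from zero, $T$ is finite. In particular, the gradient cannot vanish before $T$.

Call a rate *negligible* at a given time if it is at most $e^{-\eta(p-1)}\omega$. The last display shows that
$$\text{a rate contributes at most }\eta L(\tau)/4\text{ over the times in }[0,\tau]\text{ at which it is negligible.}\tag{8}$$
If $a_{jl}\le(1-5\eta)L$ for all $l$ in some set, then the sum of $c_{jl}'$ over that set is at most $p((1-4\eta)L)^{p-1}$. This sum is therefore negligible.

**Step 2: Neurons without a correct pair barely move.** For a wrong pair, (6) gives
$$a\le a_*+\eta L\le\min\{2\eta,(1+\eta)L\}.$$
When $c'>0$, we have $\bar a>0$ and so $a\ge-\eta$. Thus $1-a^2\ge1/2$ at those times, and (6) yields $a\le a_*-c/2+\eta L$.

Consequently, $c\le12\eta L$ at every time when $a\ge(1-5\eta)L$. Fix $\tau$ and take the last such time up to $\tau$, or time zero if there is none. After that time $c'$ is negligible, so (8) gives $c(\tau)\le13\eta L(\tau)$.

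A neuron with no leading pair moves by at most $E_j$. Hence every neuron without a correct pair satisfies
$$\|u_j-u_j(0)\|\le14\eta L.\tag{9}$$

**Step 3: Trailing pairs stay behind.** Let $(j,i)$ be correct and $l\ne i$. Choose $k\in[0,1]$ with $k\ge\langle x_i,x_l\rangle$, and put $h=b-ka$. By (6),
$$h'\le(\langle x_i,x_l\rangle-k-ah)c'+2E_j'.$$
We have $h\le2$, and $a\ge-3\zeta$ whenever $c'>0$. So $\sigma(h)'\le6\zeta c'+2E_j'$ almost everywhere. Using (7) and $\zeta\le\eta^2/12$, we obtain
$$b\le ka+\sigma\big(b(0)-ka(0)\big)+3\eta L.\tag{10}$$

Take $k=1-\Delta$, which is allowed by (1). Lemma A.1 gives
$$b(0)\le2(1-\Delta)a_*-a(0)\le(1-3\Delta/2)a_*\le ka(0).$$
Thus $b\le(1-\Delta)(1+5\eta)L+3\eta L$. By (9), trailing pairs of all other neurons have correlation at most $(1-\Delta/2+14\eta)L$. In both cases,
$$a_{jl}\le(1-\Delta/4)L\quad\text{for every trailing pair }(j,l).\tag{11}$$

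The total trailing pull rate on each neuron is therefore always negligible. By (3), (5) and (8),
$$E_j\le\frac{\eta L}4+\frac{\eta^2}{12}\cdot\frac{3L}\eta=\frac{\eta L}2.$$
With (7) and Step 2, this also gives $P_j\le2L/\eta+\eta L/2$. The first two inequalities in (5) remain strict.

**Step 4: An example that gets ahead stops pulling.** By Steps 2 and 3, only correct pairs can have correlation above $(1+\eta)L$. Suppose a correct pair $(j,i)$ has $a_{ji}\ge(1+4\eta)L$ at some time. Then $\bar a_{ji}\ge(1+3\eta)L$. Since $L\ge d^{-1/2}$,
$$B:=\kappa\big((1+3\eta)L\big)^p\ge e^{\eta p}.$$

By the definition of $L$, some example $l$ has $M_l\le L$. At $\bar\Theta$, all correlations with $x_l$ are then at most $(1+2\eta)L$. The same bound holds for the correlations of $x_i$ with neurons of sign $-y_i$. Since $2m\kappa((1+2\eta)L)^p\le B/8$, we get
$$y_if(x_i;\bar\Theta)\ge\frac B2-\frac B8,\qquad y_lf(x_l;\bar\Theta)\le\frac B8.$$
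Hence $q_i\le|\ell'(3B/8)|/|\ell'(B/8)|\le2e^{-B/4}$. By (5), $\bar a_{ji}\le(1+6\eta)L$, so
$$c_{ji}'\le2\exp\big(-\tfrac14e^{\eta p}+10\eta p\big)\,\omega.$$
This rate is negligible.

For any $\tau$, start from the last time up to $\tau$ at which $a_{ji}\le(1+4\eta)L$. Equations (6) and (8), with the bound on $E_j$ from Step 3, give
$$a_{ji}(\tau)\le\big(1+4\eta+\tfrac\eta4+\tfrac\eta2\big)L(\tau)<(1+5\eta)L(\tau).$$
The third inequality in (5) remains strict.

**Step 5: Conclusion.** We must have $L(T)=1-6\eta$. This value is first reached at $T$, so $\min_iM_i(T)=1-6\eta$. This proves claim 1. Claim 3 and the statements about $s_j$ and $r_j$ were shown above.

Finally, let $s_j=-y_i$. If neuron $j$ has no correct pair, then (9) gives $a_{ji}\le15\eta$. Otherwise its correct pair is with an example of label $-y_i$, whose inner product with $x_i$ is at most $1-D_i^2/2$. Apply (10) to that pair with $k=\sigma(1-D_i^2/2)$. This gives $a_{ji}\le k+a_*+3\eta\le k+4\eta$, which completes claim 2. ∎

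### C.2 Proof of Lemma 5.2

**Step 1: The smoothed margin is large at time $T$.** Let $\Gamma=\ell^{-1}(\mathcal L)$, $\gamma=\Gamma/R$ and $G=\sum_j\rho_jg_j=\sum_iq_iy_iF(x_i)$. Then
$$\gamma\le\min_iy_iF(x_i)\le G\le1.\tag{12}$$
By Lemma 5.1, at time $T$ every example satisfies
$$y_if(x_i)\ge\kappa\Big(\tfrac12(1-6\eta)^p-2m\big(1-\theta^2/2+15\eta\big)^p\Big)\ge z:=\tfrac\kappa4(1-6\eta)^p.$$
Since $\kappa\ge2^p$, we have $z\ge2\log(2n)$. Hence $\mathcal L\le ne^{-z}\le\ell(z/2)$. Also $R\le2m\kappa$, so
$$\gamma(T)\ge\frac{(1-6\eta)^p}{16m}\ge(1-7\eta)^p.$$

**Step 2: Limit points are stationary.** This step follows Lyu and Li (2020). Put
$$V=\sum_j\rho_j\big(2(g_j-G)^2+\|u_j'\|^2\big).$$
By (4), $R'=2GR$ and $\mathcal L'=-QR(2G^2+V)$.

For the two losses, $|\ell'|=\varphi\circ\ell$ with $\varphi(z)=z$ or $\varphi(z)=1-e^{-z}$. Both functions are subadditive on $[0,\infty)$, so $Q\ge\varphi(\mathcal L)=|\ell'(\Gamma)|$. Therefore $\Gamma'\ge R(2G^2+V)$, and
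$$\gamma'\ge2G(G-\gamma)+V.$$
By (12), $\gamma$ is nondecreasing after $T$, with a limit $\gamma_\infty\in[(1-7\eta)^p,1]$. The same inequality gives $\int_T^\infty(G-\gamma+V)<\infty$. Moreover $R\to\infty$, so $\Gamma\to\infty$ and $\mathcal L\to0$.

Take a limit point of $(\rho_j,u_j)_j$ along times $\tau_k\to\infty$. Because the integral converges, we can shift these times by $o(1)$ so that $G-\gamma+V\to0$ along them. The limit point is unchanged, since $\rho_j$ and $u_j$ have bounded derivatives. Pass to a subsequence on which $q$ converges.

At the limit, (12) gives $y_iF(x_i)\ge\gamma_\infty$, with equality whenever $q_i>0$. By (4), every neuron with $\rho_j>0$ satisfies
$$g_j=\gamma_\infty,\qquad\gamma_\infty u_j=s_j\sum_iq_iy_i\sigma(a_{ji})^{p-1}x_i.\tag{13}$$

**Step 3: These limit points are prototype networks.** Let $\rho_j>0$. Since $g_j=\gamma_\infty$, some example $i$ of label $s_j$ has $a_{ji}\ge1-7\eta$. Attach neuron $j$ to this example. By (1), all its other correlations are at most $1-\Delta$. Set
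$$\xi=(1-\Delta)^{p-1}/\gamma_\infty\le e^{-\theta^2p/16}.$$
Equation (13) gives $\|u_j-\lambda x_i\|\le\xi$, where $\lambda=q_ia_{ji}^{p-1}/\gamma_\infty\ge0$. Hence $|\lambda-1|\le\xi$. It follows that $q_i>0$ and $\|u_j-x_i\|\le2\xi$.

Let $\pi_i$ be the total share attached to example $i$. Then
$$|y_iF(x_i)-\pi_i|\le2p\xi\pi_i+\gamma_\infty\xi.$$
Since $y_iF(x_i)\ge\gamma_\infty$, every $\pi_i$ is positive. So every $q_i$ is positive, and $y_iF(x_i)=\gamma_\infty$ for all $i$. Thus $\pi_i=(1+O(p\xi))\gamma_\infty$.

The shares sum to one, so $\gamma_\infty$ and every $\pi_i$ equal $(1+O(p\xi))/n$. These relative errors, and the distance $2\xi$, are at most $\chi$. ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 4.1.** Correlations at the iterate $\bar\Theta(T)$ differ from those at $\Theta(T)$ by at most $\eta$. By Lemma 5.1, the algorithm therefore stops by time $T$, after at most $9m/(\eta\zeta)$ steps. Claim 2 of that lemma holds at the stopping iterate.

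Fix $i$ and put $D=\min\{D_i,\sqrt2\}\ge\theta$. By the stopping rule, some neuron of sign $y_i$ has a direction $u$ with $\|u-x_i\|\le\sqrt{14\eta}\le\theta/20$. Every neuron of sign $-y_i$ has $\|u_j-x_i\|^2\ge D^2-30\eta$, and hence $\|u_j-x_i\|\ge D-\theta/20$.

Let $\|x-x_i\|\le D/2-\theta/10$. Then $\|x-u\|\le D/2-\theta/20$ and $\|x-u_j\|\ge D/2+\theta/20$ for those neurons. Thus
$$\langle x,u\rangle-\langle x,u_j\rangle=\tfrac12\big(\|x-u_j\|^2-\|x-u\|^2\big)\ge\theta^2/20.$$
Since $\|x-u\|<1$, we also have $0<\langle x,u\rangle\le2$. So $\sigma(\langle x,u_j\rangle)\le(1-\theta^2/40)\langle x,u\rangle$, and
$$y_if(x)\ge\kappa\langle x,u\rangle^p\big(\tfrac12-2me^{-\theta^2p/40}\big)>0.\qquad∎$$

**Proof of Corollary 4.2.** The retained points are $\theta$-separated and number at most $K$, so Theorem 4.1 applies. Let $\mu_k$ be the probability of the $k$-th cell. A test point falls in a cell containing no sample with probability $\sum_k\mu_k(1-\mu_k)^N\le K/N$.

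Otherwise it lies within $2\theta$ of a retained point. The two have the same label because $2\theta<2\epsilon$. Except with probability $\delta$, the network is robust at every retained point with radius $\epsilon-\theta/10$. It is then robust at the test point with radius $\epsilon-3\theta$. ∎

**Proof of Theorem 4.3.** The first claim is Lemma 5.2. The second follows from that lemma and Proposition 3.3, since $ne^{-\Delta p}\le\chi$.

We have $\chi\le1/p$, so Proposition 3.2 gives the same positive lower bound at every limit point. The variables $(\rho_j,u_j)_j$ range over a compact set, so their distance to the set of limit points tends to zero. The function $F$ depends continuously on them, uniformly over $\|x\|\le2$. This proves the last two claims. ∎

**Proof of Theorem 4.4.** The condition on $n$ gives $\beta^2\le1/2$, so Example 3.4 is well defined. Put $z_j=(r_j/r_j(0))^{p/2}u_j$. By (4), $z_j'=\|z_j\|s_j\sum_iy_ic_{ji}'x_i$. Hence
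$$z_j=u_j(0)+s_j\sum_ib_{ji}y_ix_i\quad\text{for some }b_{ji}\ge0.$$
We have $\langle y_ix_i,e_0\rangle=\beta$ and $\sum_ib_{ji}\ge\|z_j\|-1$. Therefore
$$s_j\langle u_j,e_0\rangle\ge\beta-2/\|z_j\|.$$

Vanishing loss forces $R\to\infty$. Below, $o(1)$ refers to $t\to\infty$. Call a neuron *heavy* if $\rho_j\ge R^{-1/2}$. The other neurons have total share $o(1)$. Heavy neurons have $r_j\ge\sqrt R/\kappa$, so they satisfy $s_j\langle u_j,e_0\rangle\ge\beta-o(1)$.

At a given time, let $s$ be a sign whose neurons have total share at least $1/2$. Define
$$N_i=\Big(\sum_j\rho_j|\langle u_j,e_i\rangle|^p\Big)^{1/p},\qquad\nu=(4/n)^{1/p}.$$
Since $p\ge2$, we have $\sum_iN_i^p\le1$. So at most $n/4$ examples have $N_i>\nu$, and at least $n/4$ examples have both $y_i=-s$ and $N_i\le\nu$. Fix one of them.

Heavy neurons of sign $s$ satisfy $\langle u_j,\tilde x_i\rangle\ge\beta^2-o(1)-|\langle u_j,e_i\rangle|$. By Minkowski's inequality,
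$$\Big(\sum_{j:s_j=s}\rho_j\sigma(\langle u_j,\tilde x_i\rangle)^p\Big)^{1/p}\ge2^{-1/p}\beta^2-N_i-o(1)\ge\tfrac54\nu-o(1).$$
At large times, heavy neurons of sign $-s$ satisfy $\langle u_j,\tilde x_i\rangle\le|\langle u_j,e_i\rangle|$. All neurons of that sign thus contribute at most $\nu^p+o(1)$ in absolute value. Therefore
$$y_iF(\tilde x_i)\le\nu^p-\big(\tfrac54\nu\big)^p+o(1),$$
which is negative at all sufficiently large times. Finally, $\|\tilde x_i-x_i\|=2\beta=3(8/n)^{1/(2p)}$. ∎
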